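# Round-robin reactive power compensation under saturation constraints can be exponentially slow

Claude

*Autonomous unpublished manuscript*

Abstract— **We ask whether the random activation of saturating inverters in pairwise reactive power compensation can be replaced by a cyclic order that visits every pair once per sweep. We work with the quadratic loss model. On every line feeder with $n$ inverters, the randomized multi-hop protocol of Bolognani et al., suitably tuned, halves the expected excess losses in $2n^2$ updates. We construct feeders on which the lexicographic order needs $2^{(1/2-o(1))n}$ sweeps, and we show that almost every cyclic order needs $2^{\Omega(n^{1/6})}$ sweeps on some feeder. These examples use a prescribed initial state and exponentially varying data. For general strictly convex quadratic problems with one sum constraint and box constraints, in any fixed sufficiently large dimension, every cyclic order can be slower than random activation by an arbitrary factor.**

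## I. Introduction

The inverters of a micro-grid can reduce distribution losses by supplying reactive power close to where it is consumed. A simple way to coordinate them is to let two inverters at a time exchange the amount of reactive power that minimizes the losses, within their ratings.

In [1], Bolognani, Carron, Di Vittorio, Romeres, Schenato and Zampieri observe that saturation can stop this process at a suboptimal state when only neighbors interact. Their multi-hop protocol gives every pair a positive probability of activation, and converges almost surely. They describe it as a randomized Gauss-Seidel method, and point out that their result extends to general convex quadratic problems with the same constraints. It is then natural to try to remove the randomization by visiting all pairs in turn.

For unconstrained convex quadratics, Sun and Ye [2] show that cyclic coordinate descent can be slower than its randomized version by a factor of order $n^2$. In [3], cyclic descent is studied over a box, but without an equality constraint. With that constraint, convergence of a cyclic decomposition method is proved in [4]. Linear rates for an almost cyclic method are given in [5], [6], where the pairs depend on the state and some variable must lie strictly inside its bounds. Rates for random and greedy pairs, in terms of smoothness and growth constants, appear in [7], [8]. The authors of [8] also note, for a greedy rule, that they cannot exclude exponentially many steps truncated by the bounds. Finally, an exponential lower bound is known for a round-robin pivoting rule in linear programming [9].

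We prove three lower bounds.

- On a line feeder with the usual bus numbering, the lexicographic order can need exponentially many sweeps to halve the excess losses (Theorem 5).
- For almost every cyclic order, there is a feeder on which it needs $2^{\Omega(n^{1/6})}$ sweeps (Theorem 7).
- For general quadratic problems in a fixed, sufficiently large dimension, every cyclic order can be slower than random activation by an arbitrary factor (Theorem 10).

All three rest on one mechanism. Some inverter holds a large surplus, and another has room for it. Just before the two would meet, a different exchange moves the surplus or the room elsewhere. These evasive exchanges must themselves reduce the losses, and a very small leak of the surplus keeps them profitable.

The grid examples have exponentially varying impedances and ratings, and large loads of both signs. Section V shows that cyclic orders obey polynomial bounds if saturation is removed or, for the set-point error, if the impedance ratios are polynomial.

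## II. Micro-grid model

We adopt the approximate model of [1]. The grid is a tree whose lines have impedance magnitudes $z_e>0$ and a common impedance angle. The compensators $1,\dots,n$ occupy distinct nodes and inject the reactive powers $q_1,\dots,q_n$. All other injections are fixed. Up to a positive factor and an additive constant, the losses are

$$J(q)=\frac12\sum_e z_e f_e^2,$$

where $f_e$ is the reactive flow on line $e$.

Let $Z_{hk}$ be the total impedance of the path from $h$ to $k$, and let $g=\nabla J(q)$. For every $\Delta$ with zero sum,

$$J(q+\Delta)=J(q)+g^T\Delta+\tfrac12\Delta^TX\Delta,\qquad \Delta^TX\Delta=\sum_e z_e\varphi_e^2, \tag{1}$$

where $\varphi$ is the flow induced by $\Delta$. Write $\mathbf 1_{hk}=\mathbf 1_h-\mathbf 1_k$. Up to sign, $\mathbf 1_{hk}^TX\mathbf 1_{ab}$ is the impedance shared by the two paths. Hence

$$\mathbf 1_{hk}^TX\mathbf 1_{hk}=Z_{hk},\qquad |\mathbf 1_{hk}^TX\mathbf 1_{ab}|\le Z_{hk}. \tag{2}$$

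## III. Optimal reactive power flow problem

The compensators have to solve

$$\min_q J(q)\quad\text{subject to}\quad \sum_v q_v=\text{const},\qquad |q_v|\le q_v^{\max}. \tag{3}$$

As in [1], $q_v^{\max}=0$ is possible, when active power uses the whole rating. We denote the solution by $q^{\rm opt}$ and the *excess losses* by $\mathcal E(q)=J(q)-J(q^{\rm opt})$.

Activating the pair $\{h,k\}$ replaces $q$ by the minimizer $T_{hk}(q)$ of $J$ over the feasible points $q+\delta\mathbf 1_{hk}$. We use two consequences of convexity.

- **(R1)** The pair is *idle*, meaning $T_{hk}(q)=q$, if both nodes are at their upper limits or both are at their lower limits. It is also idle if $g_h>g_k$ and either $h$ is at its lower limit or $k$ is at its upper limit.
- **(R2)** Let $q'$ result from transferring the largest feasible amount from $h$ to $k$, that is, decreasing $q_h$ and increasing $q_k$. If $g_h>g_k$ at $q'$, then $T_{hk}(q)=q'$.

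A *cyclic order* is a linear order of the $M=\binom n2$ pairs. A *sweep* activates each pair once, in that order. The *halving time* is the least number of sweeps after which $\mathcal E$ is at most half its initial value.

A *feeder* is a grid whose compensators lie on a path.

**Lemma 1:** Let $\xi_1,\dots,\xi_n$ be distinct reals and let $\pi\in\mathbb R^n$. Consider the minimization of

$$\pi^Tq+Q(q),\qquad Q(q)=-\frac14\sum_{v,w}|\xi_v-\xi_w|\,q_vq_w, \tag{4}$$

with $\sum_vq_v$ fixed and each $q_v$ in a compact interval. Up to a translation of $q$ and an additive constant, this is problem (3) on a feeder with $Z_{vw}=|\xi_v-\xi_w|$.

*Proof:* Place compensator $v$ at position $\xi_v$ and attach a load $d_v$ to it, with $\sum d_v=\sum q_v$. The net injections on the two sides of a line are $f_e$ and $-f_e$, so the losses on the path equal $Q(q-d)$. Thus (4) has the same positive definite quadratic part as the losses on the constraint hyperplane. If $d$ is the minimizer of (4) on that hyperplane, the two functions differ by a constant. Translating $q_v$ and $d_v$ together centers each interval at zero. ∎

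We specify feeders in the form (4), and take

$$g_v=\pi_v-\frac12\sum_w|\xi_v-\xi_w|\,q_w. \tag{5}$$

## IV. Randomized and cyclic activation

### A. Randomized activation

We first obtain a benchmark. The next lemma combines the pairwise splitting in [1, Lemma 3] with the classical decomposition argument for convex-cost flows [10].

**Lemma 2:** For every feasible $q$,

$$\sum_{h<k}\big[J(q)-J(T_{hk}(q))\big]\ge\mathcal E(q).$$

*Proof:* Let $\Delta=q^{\rm opt}-q$, and decompose its flow $\varphi$ into directed paths. This gives weights $\eta_{hk}\ge0$, indexed by the pairs with $\Delta_h>0>\Delta_k$, such that

$$\Delta=\sum\eta_{hk}\mathbf 1_{hk},\qquad |\varphi_e|=\sum_{\text{path}(h,k)\ni e}\eta_{hk}. \tag{6}$$

Every path of positive weight follows the direction of $\varphi$. Since $\eta_{hk}\le\min\{\Delta_h,-\Delta_k\}$, each point $q+\eta_{hk}\mathbf 1_{hk}$ is feasible. Squaring the second identity in (6) gives $\sum\eta_{hk}^2Z_{hk}\le\Delta^TX\Delta$. The sum in the statement is therefore at least

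$$\sum\Big(-\eta_{hk}\,g^T\mathbf 1_{hk}-\tfrac12\eta_{hk}^2Z_{hk}\Big)\ge-g^T\Delta-\tfrac12\Delta^TX\Delta=\mathcal E(q).\qquad∎$$

In the protocol of [1], a uniformly chosen compensator sends a request to a random neighbor. Each recipient forwards it, without backtracking, with probability $\epsilon$. A recipient that does not or cannot forward it responds.

**Proposition 3:** On any feeder, let consecutive compensators communicate and set $\epsilon=1-1/n$. After $t$ iterations from any feasible state,

$$\mathbb E\,[\mathcal E(q(t))]\le\Big(1-\frac1{\mathrm e n^2}\Big)^t\mathcal E(q(0)).$$

In particular, $2n^2$ iterations halve the expected excess losses.

*Proof:* On a path, the distance accumulated by a request equals $Z_{hk}$, so the update is $T_{hk}$. Each unordered pair is activated with probability at least

$$2\cdot\frac1{2n}\,\epsilon^{n-2}(1-\epsilon)\ge\frac1{\mathrm e n^2}.$$

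Apply Lemma 2 at each iteration. ∎

### B. Lexicographic and other monotone orders

Write pairs as $(h,k)$ with $h<k$. An order is *monotone* if $(h,k)$ comes no later than $(h',k')$ whenever $h\le h'$ and $k\le k'$. The lexicographic order $(1,2),(1,3),\dots,(n-1,n)$ is an example. In a monotone order, each node meets its partners in increasing order.

Let $n=2m+1$ with $m\ge3$. Fix $\beta\in(1,2)$ and set

$$\rho=\frac{\beta}{2-\beta},\qquad A=\beta^{m-2},\qquad c=\frac2{\beta-1}.$$

The feeder has two branches, each numbered outward:

$$\xi_i=-\rho^i\quad(1\le i\le m),\qquad \xi_{m+i}=\rho^i\quad(1\le i\le m+1).$$

For $i\le m$, nodes $i$ and $m+i$ form *couple* $i$ and both have limits $\pm a_i$. Here $a_1=A$, and $a_i=\beta^{m-i}$ for $i\ge2$. Couple 1 is the *source* and couple 2 is the *sink*. Node $n$ is the *carrier*, with limits $\pm c$.

Let $Z$ be the length of the feeder, $B=\sum_vq_v^{\max}$, and $\Pi=ZB^2/A$. Set $\pi_v=\Pi$ on the source, $\pi_v=-\Pi$ on the sink, and $\pi_v=0$ elsewhere. Since $B\ge4A$, throughout the box we have

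$$|Q|\le A\Pi/4,\qquad |\partial_vQ|\le ZB/2\le\Pi/8. \tag{7}$$

Thus the source nodes always have strictly larger gradients than all other nodes, and the sink nodes strictly smaller ones. Initially, nodes $1,\dots,m$ are at their upper limits and the others are at their lower limits. The conserved sum is $-c$.

Call a state *regular*, with parameters $0\le\mu\le\lambda\le A$, if its nodes can be marked *high* or *low* as follows.

- Each couple has one node of each mark.
- The high source node has value $A-\lambda$, and the low sink node has value $-A+\mu$.
- Every other high node is at its upper limit, and every other low node is at its lower limit.

**Lemma 4:** Under any monotone order, the state after $t\le A/(2c)$ sweeps is regular, with $\lambda=2c\lceil t/2\rceil$ and $\mu=2c\lfloor t/2\rfloor$.

*Proof:* In a regular state, two nodes with the same mark form an idle pair. Indeed, two high nodes are both at their upper limits unless one belongs to the source. In that case it has the larger gradient and its partner is at its upper limit, so (R1) applies. The argument for low nodes is symmetric.

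Suppose a sweep starts with mark $s$ on nodes $1,\dots,m$ and the opposite mark $\bar s$ on the others, where $s$ is high in odd sweeps and low in even sweeps. We show by induction along the sweep that only the following updates occur.

i) Each couple exchanges its two values, and hence its marks.

ii) In an odd sweep, $(m+1,n)$ transfers $2c$ from the source to the carrier. In an even sweep, $(m+2,n)$ transfers $2c$ from the carrier to the sink. Only the carrier changes mark.

Consider first a pair $(h,k)$ that is not a couple.

- If $k\le m$, neither node has changed mark.
- If $h\le m$ and $k=m+j$ with $1\le j<h$, only $k$ has changed mark. Both have mark $s$.
- If $h\le m$ and $k=m+j$ with $h<j\le m+1$, only $h$ has changed mark. Both have mark $\bar s$.
- If $m<h<k\le2m$, both have changed to mark $s$.

All these pairs are idle. In the remaining pairs $(h,n)$ with $h>m$, node $h$ has mark $s$. In an odd sweep, the high source node $m+1$ fills the carrier, by (R2). In an even sweep, $(m+1,n)$ is idle because the source node is at its lower limit, and the carrier then empties into the low sink node $m+2$. Both transfers are feasible because $\lambda,\mu\le2ct\le A$. Afterwards the carrier has mark $s$, so its later pairs are idle.

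Now consider couple $i$. By monotonicity, the couples $j<i$ have exchanged their values, while the couples $j>i$ and the carrier have not changed. Exchanging the values of couple $i$ is the largest feasible transfer from its high node to its low node. By (5),

$$g_i-g_{m+i}=\sum_{j=1}^m\min\{\rho^i,\rho^j\}(q_j-q_{m+j})-\rho^iq_n .$$

Put $y_j=|q_j-q_{m+j}|/2$. Then $y_1=A-\lambda/2$, $y_2=A-\mu/2$, and $y_j=a_j$ for $j\ge3$. After the exchange, the gradient of the giving node minus that of the receiving node is

$$2\rho^i\Big(\frac c2+\sum_{j>i}y_j-\sum_{j\le i}\rho^{j-i}y_j\Big). \tag{8}$$

For $i=1$, this is positive because $y_1\le y_2$. For $i\ge2$, it is positive because

$$\sum_{j\le i}\rho^{j-i}y_j\le a_i\sum_{r=0}^{i-1}(2-\beta)^r<\frac{a_i}{\beta-1}=\frac c2+\sum_{j>i}y_j .$$

By (R2) the exchange takes place. At the end of the sweep all marks are reversed, which completes the induction. ∎

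**Theorem 5:** On the feeder above, with $n=2m+1$ and $\beta\in(1,2)$, every monotone order has halving time greater than

$$\tau=\frac{\beta-1}{4}\,\beta^{m-2}.$$

Moreover, after any $t\le\tau$ sweeps, $\|q-q^{\rm opt}\|_\infty$ is at least half its initial value.

*Proof:* Note that $\tau=A/(2c)$. We may assume $\tau\ge1$, and so $c\le A$.

From the initial state, setting both source nodes to $-A$ and both sink nodes to $A$ is feasible and lowers $\pi^Tq$ by $4A\Pi$. By (7), the initial excess losses are at least $\frac72A\Pi$. By Lemma 4 and (7), $t\le\tau$ sweeps lower the losses by at most

$$\Pi(\lambda+\mu)+\tfrac12A\Pi=\Pi\big(2ct+\tfrac12A\big)\le\tfrac32A\Pi .$$

This proves the first claim.

Since the conserved sum is $-c$, every feasible state has a node outside the source that is below its upper limit. Both source nodes must therefore equal $-A$ at the optimum. The error at the high source node is $2A-\lambda\ge A$, whereas the initial error is at most $2A$. ∎

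Letting $\beta$ tend to 2 gives $2^{(1/2-o(1))n}$ sweeps. For even $n$, append a compensator with $q^{\max}=0$. As an illustration, take $\beta=3/2$ and $n=101$. Then $\tau$ exceeds $3\cdot10^7$ sweeps of 5050 updates each, against 20402 updates in Proposition 3.

Every gradient comparison in Lemma 4 is strict, and every transfer ends at a limit. The trajectory is therefore unaffected by sufficiently small errors in the measured gradient differences.

### C. Almost every order

One could shuffle the pairs once and then keep that order. To treat this case we use a second feeder, which needs only a few pairs to occur at prescribed times.

Fix $m\ge1$. In this subsection let

$$\ell_i=12^{-i},\qquad a_i=(3/2)^i,\qquad \omega_i=\ell_ia_i=8^{-i},\qquad \zeta=\ell_m/4 .$$

There are $2m+5$ compensators, whose injections sum to zero.

| Node | Position | Interval | $\pi$ |
|---|---|---|---|
| $R$ | $0$ | $[-2a_m,2a_m]$ | $0$ |
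| $S_j$, $j=1,2,3$ | $j\zeta$ | $[0,a_m/4]$ | $\Pi-j\zeta a_m/2$ |
| $P_i$, $0\le i\le m$ | $\ell_i$ | $[0,a_i]$ | $\omega_i$ |
| $N_i$, $1\le i\le m$ | $11\ell_i$ | $[-a_i/3,0]$ | $-2\omega_i$ |

Take $\Pi$ so large that the $S_j$ always have strictly larger gradients than the other nodes. The *rest state* with surplus $\sigma$ has $q_{S_3}=\sigma$, $q_R=-\sigma$, and all other entries zero.

The following $4m+6$ distinct pairs are *special*:

1) $\{S_3,P_0\}$;
2) for $i=1,\dots,m$ in turn, $\{N_i,P_i\}$, $\{P_{i-1},P_i\}$, $\{R,N_i\}$;
3) $\{S_3,S_1\}$;
4) $\{S_3,R\},\{S_3,P_1\},\dots,\{S_3,P_m\}$;
5) $\{P_m,R\}$, $\{S_1,S_2\}$, $\{S_2,S_3\}$.

**Lemma 6:** Suppose a sweep activates the special pairs in the listed order, followed by all other pairs. For $1\le\sigma\le a_m/4$, it maps the rest state with surplus $\sigma$ to the rest state with surplus $\sigma-1$.

*Proof:* Since the injections sum to zero, (5) gives

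$$g_v-g_R=\pi_v+\sum_w\min\{\xi_v,\xi_w\}\,q_w .$$

For $v=P_i$ or $v=N_i$, the nodes $S_j$ contribute the common term $\theta=\sum_jj\zeta q_{S_j}$. Along the trajectory below, $0\le\theta\le3\omega_m/16$.

The table lists the successive transfers. Each is the largest feasible one. The last column is the gradient of the giver minus that of the receiver, at the end of the transfer.

| Step | Transfer | Amount | Final difference |
|---|---|---|---|
| 1 | $S_3\to P_0$ | $1$ | positive by the choice of $\Pi$ |
| 2 | $N_i\to P_i$ | $a_i/3$ | $-3\omega_i+\frac{10}3\omega_i$ |
| 2 | $P_{i-1}\to P_i$ | $2a_i/3$ | $7\omega_i-\frac{10}3\omega_i$ |
| 2 | $R\to N_i$ | $a_i/3$ | $\omega_i-\theta$ |
| 3 | $S_3\to S_1$ | $\sigma-1$ | $\zeta a_m$ |
| 5 | $P_m\to R$ | $a_m$ | $\omega_m+\theta$ |
| 5 | $S_1\to S_2$, then $S_2\to S_3$ | $\sigma-1$ | $\zeta\,(a_m/2-\sigma+1)$ |

Among the nodes of type $P$ and $N$, stage $i$ of step 2 begins with only $q_{P_{i-1}}=2a_i/3$ nonzero, and ends with only $q_{P_i}=a_i$ nonzero. All the differences are positive, so (R2) confirms every transfer. The pairs in step 4 are idle because $S_3$ is then at its lower limit.

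After step 5 we have a rest state. There, $g_{P_i}>g_R>g_{N_j}$ for all $i,j$. The nodes $S_1$, $S_2$ and all $P_i$ are at their lower limits, and all $N_j$ are at their upper limits. The only nonspecial pairs containing $S_3$ are the pairs $\{S_3,N_j\}$. By (R1), every nonspecial pair is idle. ∎

**Theorem 7:** For all but a fraction $\exp(-\Omega(n^{1/6}))$ of the cyclic orders on $n$ compensators, there are a feeder and a feasible initial state with halving time greater than

$$\tfrac1{12}\,(3/2)^{\lfloor n^{1/6}\rfloor}.$$

The feeder depends on the order, and all but $O(n^{1/6})$ of its compensators have $q^{\max}=0$.

*Proof:* Let $m=\lfloor n^{1/6}\rfloor$ and $\nu=2m+5$. Generate a uniform order by giving the pairs independent uniform times in $[0,1]$. Divide $[0,1/\nu]$ into $4m+6$ equal slots, assigned to the special pairs in order. Each slot has length at least $1/(2\nu^2)$.

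We assign the roles to compensators in the sequence

$$S_1,\ S_2,\ S_3,\ P_0,\dots,P_m,\ R,\ N_1,\dots,N_m,$$

using a separate pool of $\lfloor n/\nu\rfloor$ candidates for each role. Each role forms at most two special pairs with earlier roles. Accept a candidate if these pairs fall in their slots, and its other pairs with previously chosen nodes fall after time $1/\nu$.

None of these times has been examined before. The candidates of a pool are thus acceptable independently, each with probability at least

$$(2\nu^2)^{-2}(1-1/\nu)^{\nu-1}\ge\frac1{11\nu^4}.$$

The probability that some role stays vacant is at most

$$\nu\exp\Big(-\frac{\lfloor n/\nu\rfloor}{11\nu^4}\Big)=\exp(-\Omega(n^{1/6})).$$

If all roles are filled, give the unused compensators $q^{\max}=0$ and place them elsewhere on the line. Start from the rest state with surplus $\sigma_0=a_m/4$. On the feasible set, (4) equals $\Pi\sum_jq_{S_j}+O(1)$ as $\Pi\to\infty$, and $q=0$ is feasible. The initial excess losses are therefore at least $\Pi\sigma_0-O(1)$. By Lemma 6, $t\le\sigma_0/3$ sweeps gain at most $\Pi\sigma_0/3+O(1)$. For large $\Pi$, this is less than half of the excess. ∎

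### D. Every order, for general quadratic problems

We now allow any strictly convex quadratic cost, with a sum constraint and a compact interval for each variable. Rules (R1) and (R2) remain valid. We need a Ramsey-type result attributed to Leeb.

**Lemma 8 (see [11], [12]):** For every $r$ there is $n_0$ with the following property. For any linear order of the pairs of a set of size at least $n_0$, some $r$ elements can be numbered $1,\dots,r$ so that their pairs $(i,j)$, $i<j$, are sorted lexicographically by one of the keys

$$(i,j),\qquad (j,i),\qquad (i,-j),\qquad (j,-i).$$

Consider the following finite system. It has disjoint node sets $H$ and $K$, markers $h\in H$ and $k\in K$, and a further node $b$ which is *full* or *empty*. The state of $b$ selects a strict ranking of $H$. The position of $h$ selects a strict ranking of $K$.

- A pair inside $H$ or inside $K$ that contains a marker moves it to the preferred of the two nodes.
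- The pair $\{h,b\}$ makes $b$ full, and the pair $\{k,b\}$ makes it empty.
- The pair $\{h,k\}$ is a *meeting*.
- All other pairs do nothing.

**Lemma 9:** For each of the four orders of Lemma 8, there is such a system on at most seven nodes in which no meeting ever occurs.

*Proof:* We give a periodic trajectory in each case, starting with $b$ empty. We write $ij$ for a pair and list every activation that changes the state.

*Keys $(i,j)$ and $(j,i)$.* Take $H=\{1,3\}$, $K=\{2,4\}$, $b=5$. Rank $3\succ1$ when $b$ is empty, and $1\succ3$ when it is full. Rank $2\succ4$ when $h=3$, and $4\succ2$ otherwise. Start at $(h,k)=(1,4)$.

- Sweep 1: $13$ moves $h$ to 3; $24$ moves $k$ to 2; $35$ fills $b$.
- Sweep 2: $13$ moves $h$ to 1; $24$ moves $k$ to 4; $45$ empties $b$.

*Key $(i,-j)$.* The order is $17,16,\dots,12,\ 27,\dots,23,\ \dots,\ 67$. Take $H=\{1,3,5\}$, $K=\{2,4,6\}$, $b=7$. Rank $1\succ3\succ5$ when $b$ is empty, and $5\succ3\succ1$ when it is full. Rank $6\succ2\succ4$ when $h=5$, and $4\succ2\succ6$ otherwise. Start at $(1,4)$.

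- Sweep 1: $17$ fills $b$; $15$ moves $h$ to 5; $24$ moves $k$ to 2.
- Sweep 2: $27$ empties $b$; $26$ moves $k$ to 6; $35$ moves $h$ to 3; $46$ moves $k$ to 4.
- Sweep 3: $13$ moves $h$ to 1.

*Key $(j,-i)$.* The order is $12,\ 23,13,\ 34,24,14,\ \dots,\ 67,\dots,17$. Take $H=\{2,4,6\}$, $K=\{1,3,5\}$, $b=7$. Rank $2\succ4\succ6$ when $b$ is empty, and $6\succ2\succ4$ when it is full. Rank $1\succ3\succ5$ when $h=4$, and $3\succ5\succ1$ otherwise. Start at $(6,3)$.

- Sweep 1: $46$ moves $h$ to 4; $47$ fills $b$; $37$ empties $b$.
- Sweep 2: $13$ moves $k$ to 1; $24$ moves $h$ to 2; $15$ moves $k$ to 5; $27$ fills $b$.
- Sweep 3: $35$ moves $k$ to 3; $26$ moves $h$ to 6; $37$ empties $b$.

Each trajectory returns to its initial state. In each, every position $(h,k)$ is left before the next activation of $\{h,k\}$. ∎

**Theorem 10:** There is an absolute constant $n_0$ such that the following holds for every $n\ge n_0$, every cyclic order, and every integer $T\ge1$. There are a strictly convex quadratic problem in $n$ variables, with one sum constraint and box constraints, and a feasible initial point, for which

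i) the cyclic order has halving time greater than $T$;

ii) independent uniform pairs reach the exact optimum in $O(n^2)$ expected updates, with an absolute implied constant.

All but at most seven variables are fixed by their bounds.

*Proof:* Apply Lemma 8 with $r=7$, and then Lemma 9. Let $\eta=1/(12T)$. Use the intervals $[0,1]$ on $H$, $[-1,0]$ on $K$, $[0,\eta]$ at $b$, and $\{0\}$ elsewhere. Require $\sum_vx_v=0$. Start with $x_h=1$, $x_k=-1$, and all other entries zero.

Represent each ranking by distinct scores in $\{0,4,8\}$, higher being preferred. Let $r^0$ and $r^1$ be the scores on $H$ when $b$ is empty and full. Let $s^u$ be the scores on $K$ when $h=u$. Define

$$\begin{aligned}F(x)={}&\Pi\Big(\sum_{v\in H}x_v-\sum_{v\in K}x_v\Big)+\frac L2\sum_{v\in H}\Big(x_v-r_v^0-(r_v^1-r_v^0)\frac{x_b}\eta\Big)^2\\&+\frac12\sum_{v\in K}\Big(x_v+\sum_{u\in H}s_v^ux_u\Big)^2+\frac12\sum_{v\notin H\cup K}x_v^2 .\end{aligned}$$

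The linear parts of the squared expressions form an invertible triangular system, so $F$ is strictly convex.

Choose $L$ so large that, when $x_b\in\{0,\eta\}$, the preferred of two nodes in $H$ has the strictly smaller gradient. This is possible because their scores differ by at least 4, their values differ by at most 1, and the squares indexed by $K$ have bounded derivatives. Then choose $\Pi$ so large that $g_u>g_b>g_v$ throughout the box, for $u\in H$ and $v\in K$.

Suppose that $x_h\ge1/2$ and $x_k\le-1/2$ are the only nonzero entries in $H\cup K$, and that $x_b\in\{0,\eta\}$. For $v\in K$ we have $g_v=-\Pi+x_v+s_v^hx_h$, so the preferred of two nodes in $K$ has the strictly larger gradient. By (R1) and (R2), every update other than a meeting follows the finite system: the surplus moves with $h$, the deficit moves with $k$, and $b$ fills or empties completely.

In $T$ sweeps, the pairs containing $b$ transfer at most $6T\eta=1/2$ in total. The description thus remains valid, and no meeting occurs.

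Every feasible $x\ne0$ admits an improving transfer from $H\cup\{b\}$ to $K$, so the optimum is $0$. As $\Pi\to\infty$, the initial excess is $2\Pi+O(1)$, while $T$ sweeps gain at most $\Pi/2+O(1)$. This proves i).

For ii), count only the activations of pairs inside $H\cup K\cup\{b\}$. There are at most 21 such pairs, and at most 12 of them join $H\cup\{b\}$ to $K$. A block of 12 counted activations consists of joining pairs only, and includes them all, with probability at least $21^{-12}$. Each joining pair moves both its variables toward zero until one vanishes. After such a block, one of the two sides is zero, and the sum constraint gives $x=0$. The expected time between counted activations is at most $M$, which proves ii). ∎

## V. The role of saturation and of the impedances

We return to radial grids, and show that two features of the example in Theorem 5 cannot be dropped.

**Proposition 11:** Without saturation limits, each sweep of any cyclic order multiplies $\mathcal E$ by at most $1-1/M^2$.

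*Proof:* Let $s_1,\dots,s_M$ be the lengths of the steps in the norm defined by $X$. The sweep gains $G=\frac12\sum_ts_t^2$. The step of $\{h,k\}$ has length $|g_h-g_k|/\sqrt{Z_{hk}}$, and an earlier step of length $s$ changes this quantity by at most $s$. At the initial state $q$ of the sweep, therefore,

$$J(q)-J(T_{hk}(q))=\frac{(g_h-g_k)^2}{2Z_{hk}}\le\frac12\Big(\sum_ts_t\Big)^2\le MG .$$

Lemma 2 gives $\mathcal E(q)\le M^2G$. ∎

Let $Z_{\max}$ and $Z_{\min}$ be the largest and smallest distances between compensators, and let $\kappa=Z_{\max}/Z_{\min}$.

**Proposition 12:** Let $D=\|q(0)-q^{\rm opt}\|_\infty>0$. For arbitrary loads and limits and any cyclic order, there is $t\le16n^8\kappa$ such that $\|q-q^{\rm opt}\|_\infty<D/2$ after $t$ sweeps.

*Proof:* We first show that a sweep starting with error at least $D/2$ must move the state appreciably. In (6), some weight satisfies $\eta_{hk}\ge D/(2n)$. At the optimum, a transfer from $h$ to $k$ is feasible, so $g_k\ge g_h$ there. At the start of the sweep, it follows that

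$$g_k-g_h\ge\mathbf 1_{hk}^TX\Delta=\sum_{e\in\text{path}(h,k)}z_e|\varphi_e|\ge Z_{hk}\eta_{hk}.$$

Moreover, a transfer of $\eta_{hk}$ from $k$ to $h$ is feasible. Suppose the steps preceding $\{h,k\}$ transfer a total amount $V<\eta_{hk}$. By (2), this pair then transfers at least $\eta_{hk}-V$. In all cases the steps $\delta$ of the sweep satisfy

$$\sum|\delta|\ge\frac D{2n},\qquad\text{and hence}\qquad\sum\delta^2\ge\frac{D^2}{2n^4}. \tag{9}$$

We next build a potential whose size does not depend on the loads. Let $x=q-q^{\rm opt}$ and $\gamma=\nabla J(q^{\rm opt})$. By the optimality conditions, there is a real $\gamma_0$ with $(\gamma_v-\gamma_0)x_v\ge0$ for every $v$ and every feasible $q$.

Put $\Gamma=3n^2Z_{\max}D$. Sort $\gamma_0,\dots,\gamma_n$, shorten to $\Gamma$ each gap exceeding $\Gamma$, and translate so that $\gamma_0$ goes to zero. The resulting numbers satisfy $|\tilde\gamma_v|\le n\Gamma$ and $\tilde\gamma_vx_v\ge0$. For each pair, $\tilde\gamma_h-\tilde\gamma_k$ and $\gamma_h-\gamma_k$ either coincide, or have the same sign and modulus at least $\Gamma$. Define

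$$\Phi=\sum_{v=1}^n\tilde\gamma_vx_v+\tfrac12x^TXx\ \ge0 .$$

By (6) and the triangle inequality, $x^TXx\le Z_{\max}(\|x\|_1/2)^2$. Initially, then, $\Phi<4n^4Z_{\max}D^2$.

While this bound holds, the Cauchy-Schwarz inequality gives $|\mathbf 1_{hk}^TXx|<\Gamma$. The derivatives of $\Phi$ and $J$ along every pair direction then have the same sign. Following each step continuously, we see that $\Phi$ decreases, so the bound persists.

At the end of a step, the derivative of $\Phi$ in the direction of motion is nonpositive. A step $\delta$ thus lowers $\Phi$ by at least $Z_{\min}\delta^2/2$. By (9), each sweep starting with error at least $D/2$ lowers $\Phi$ by at least $Z_{\min}D^2/(4n^4)$. There are fewer than $16n^8\kappa$ such sweeps. ∎

For fixed $\beta$, the feeder of Theorem 5 has $\kappa=\Theta(\rho^m)$. Hence $n=O(\log\kappa)$ and $\tau=\Theta(\kappa^{\log\beta/\log\rho})$, and the exponent tends to $1/2$ as $\beta\to1$. The bound of Proposition 12 therefore cannot be replaced by $\mathrm{poly}(n)\,\kappa^\alpha$ for any $\alpha<1/2$.

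## VI. Conclusions

Under saturation, visiting every pair regularly does not give the guarantee obtained by choosing pairs at random. On line feeders, the tuned protocol of [1] has a rate that depends only on the number of inverters. Monotone orders can need exponentially many sweeps, and almost every cyclic order can need superpolynomially many. For general quadratic problems in sufficiently large dimension, the slowdown is unbounded for every cyclic order.

These are worst-case statements, and they do not predict slow convergence on typical feeders. We leave open whether every cyclic order is superpolynomially slow on some radial grid, and which exponent of $\kappa$ between $1/2$ and $1$ is the correct one.
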